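# The State Dimension of Adjoint-Compatible Surrogates of the Expected Information Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A design criterion for a dynamical system fits into an adjoint-based optimal control solver when it can be read off the final state of an auxiliary ordinary differential equation. We study how many auxiliary states are needed to approximate the expected information gain (EIG) uniformly over designs, for Gaussian noise and continuous-time sampling with unrestricted switching. For priors with $N$ atoms and $1\le C\le\frac14\log_2N$, the number of states needed for a factor $C$ in the worst-case model is $N^{1+1/C}$, up to powers of $\log N$. The upper bound uses only time-additive accumulators. The lower bound holds for nonlinear auxiliary dynamics and any terminal cost, even if both are tailored to the model. We also exhibit a model with $n$ parameters and $2^n$ cosine sensors for which every fixed factor requires exponentially many states. Finally, for a linear–Gaussian model with $n$ parameters and $2^n$ sensors, a fixed factor requires as many states as the Fisher matrix has entries, up to logarithms.

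## 1 Introduction

Optimal experimental design for controlled differential equations is usually solved as an optimal control problem. This is possible for Fisher-based criteria because the Fisher information matrix accumulates in time and can be appended to the state [2]. The expected information gain is better suited to nonlinear models and multimodal priors, but its increments depend on a random posterior.

De Montella and Sager [1] proposed to replace this posterior by a deterministic object that follows a differential equation. Their instantaneous surrogate needs only a running cost, and approximates the EIG within a factor equal to the number of measurements. Their Gaussian tilting surrogate propagates one weight for each of the $N$ atoms of a discretized prior. It is exact in the linear–Gaussian case before discretization. They name scalability as the main remaining difficulty, and suggest variational families and transport maps as remedies.

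This raises a question about the whole approach: how accurate can a surrogate with $m$ auxiliary states be?

Existing work mostly analyzes particular criteria. Functional inequalities give gradient-based bounds on the EIG [3, 4], and pairwise divergences give bounds for mixtures [5, 6]. The nearest impossibility results concern exact finite-dimensional filters [7], the samples needed to certify mutual information [8], and the bits needed to detect correlations in random data [9]. To our knowledge, none bounds the dimension of a real-valued system that approximates the EIG.

In the present work, we answer the question up to logarithmic factors, for Gaussian noise and continuous-time sampling. For $1\le C\le\frac14\log_2N$, a factor $C$ costs $N^{1+1/C}$ states in the worst case (Theorem 1). In particular, no refinement of the tilting mechanism with $O(N)$ states has a bounded factor on all models. We also prove an exponential lower bound in the parameter dimension (Theorem 2), and show that the Fisher matrix cannot in general be substantially compressed (Theorem 3).

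The upper bound applies the chain rule to the parameter instead of time. Averaging the EIG over smaller priors also underlies contrastive estimation [10]. Our deterministic version combines a Han–Shearer inequality [11] with Walker's alias method [12].

The lower bound is the main contribution. We construct two experiments that drive the auxiliary system along exactly the same trajectory. One identifies the parameter almost completely, while the other reveals little more than a coarse label. The construction uses relaxed controls [17], the Kiefer–Wolfowitz theorem [13], and a sequence of random reweightings that nearly preserve prescribed moments. The reweighting borrows ideas from localization schemes [14], constrained walks in discrepancy theory [15], and width estimates for systems with moment bounds [16].

The results count states, not arithmetic operations. The lower bounds use large sensor banks and do not restrict the switching frequency.

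Section 2 formulates the problem and Section 3 constructs the surrogates. Section 4 proves the lower bounds, and Section 5 examines their assumptions. The reweighting lemma is proved in the appendix.

## 2 Problem Formulation

### 2.1 Model and observation setting

**Dynamical model.** The state solves $\dot x=f(x,u,\theta,t)$ on $[0,T]$. Sensor $d\in\{1,\dots,n_{\exp}\}$ has a continuous observation function $h_d$ and a noise covariance $R_d\succ0$. A design consists of a control $u$ and measurable weights $w_d:[0,T]\to[0,1]$. The data are

$$
\mathrm dY_d=\sqrt{w_d(t)}\,R_d^{-1/2}h_d\bigl(x(t;u,\theta)\bigr)\,\mathrm dt+\mathrm dB_d ,
$$

with independent standard Brownian motions $B_d$. The Fisher information of this experiment is the accumulated matrix of the relaxed formulations in [1, 2]. We write $J_{\rm EIG}(w,u)=I(\theta;Y)$, and $\log$ denotes the natural logarithm.

**Discrete priors.** Let the prior be $\sum_{k=1}^Np_k\delta_{\theta_k}$, and assume that the $N$ trajectories are bounded uniformly over controls. Set $a_{d,k}(t)=R_d^{-1/2}h_d(x(t;u,\theta_k))$. Under $\theta_k$, we observe the signal $g_k=(\sqrt{w_d}\,a_{d,k})_d$ in white noise. The squared distances between signals are

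$$
D_{kl}=\|g_k-g_l\|^2=\int_0^T\sum_dw_d(t)\,|a_{d,k}(t)-a_{d,l}(t)|^2\,\mathrm dt. \tag{1}
$$

The Gaussian likelihood ratio gives

$$
J_{\rm EIG}=\Psi_p(D):=-\sum_kp_k\,\mathbb E\log\sum_lp_l\,e^{Z_l-Z_k-D_{kl}/2}, \tag{2}
$$

where $Z$ is a centered Gaussian vector with $\mathbb E(Z_k-Z_l)^2=D_{kl}$. The function $\Psi_p$ is continuous and involves only pairs in the support of $p$.

### 2.2 Surrogates and their accuracy

A *surrogate with $m\ge1$ states* is a criterion $J=\Phi(z(T))$, where $z(t)\in\mathbb R^m$ solves

$$
\dot z=b_0(t,z,X,u)+\sum_dw_d\,b_d(t,z,X,u),\qquad z(0)=z_0. \tag{3}
$$

Here $X(t)$ collects the current model states and sensitivities, at any number of parameter values. These are not counted in $m$. A running cost counts as one state.

The functions $b_d$ are continuous, and locally Lipschitz in $z$ on an open set. We assume that the trajectories of all designs stay in a compact subset of that set. The terminal cost $\Phi$ is arbitrary, and all these functions may depend on the model and the prior.

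Fisher-based criteria have $m=n_\theta(n_\theta+1)/2$. On binary schedules with one active sensor at a time, the two criteria of [1] have the form (3), with $m=1$ and $m=N+1$. Section 5 shows that such schedules suffice for our lower bounds.

We say that $J$ has *factor $C$* if $J\le J_{\rm EIG}\le CJ$ for all designs. It has *error $\Delta$* if $J\le J_{\rm EIG}\le J+\Delta$ for all designs. Over any admissible set, a maximizer of $J$ then loses at most a factor $C$, or $\Delta$ nats, respectively.

## 3 Surrogates from a chain rule in the parameter

By (1) and (2), the EIG itself is a surrogate with $N(N-1)/2$ states. To use fewer, we reveal part of the parameter and measure the information gained about the rest.

Let $N\ge2$ and $L=\lceil\log_2N\rceil$, and add atoms of weight zero until there are $2^L$. The alias method writes

$$
p=2^{-L}\sum_{v\in\{0,1\}^L}p^v,
$$

where each probability vector $p^v$ has at most two atoms. Indeed, suppose that $r$ atoms remain, with total mass $r2^{-L}$. We fill a cell of mass $2^{-L}$ with all of the lightest atom and part of the heaviest, discard the lightest, and repeat.

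Draw $U$ uniformly from $\{0,1\}^L$, and then draw $\theta$ from $p^U$. Fix $0\le j\le L$. Let $O_s$ consist of the $L-j$ cyclically consecutive indices starting at $s$, and define

$$
J_j=\frac1L\sum_{s=1}^LI(\theta;Y\mid U_{O_s}). \tag{4}
$$

**Proposition 1 (Accuracy and size).** *For every model of Section 2.1 and every prior with $N$ atoms, $J_j$ is a surrogate with at most $L\,2^{L+j+1}$ states. For all designs,*

$$
\frac jL\,J_{\rm EIG}\le J_j\le J_{\rm EIG}\le J_j+(L-j)\log2 .
$$

*Proof.* Formula (4) is an average of $L2^{L-j}$ terms of the form (2). Each conditional prior has at most $2^{j+1}$ atoms, so it needs at most $2^{2j+1}$ of the accumulators (1). This gives the number of states.

Since $U\to\theta\to Y$ is a Markov chain,

$$
J_{\rm EIG}-J_j=\frac1L\sum_sI(U_{O_s};Y)\ge0 .
$$

The bits of $U$ are independent. For $i\notin A$, the quantity $I(U_i;Y\mid U_A)=I(U_i;Y,U_A)$ therefore increases with $A$. The chain rule gives

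$$
I(U_O;Y)\le\sum_{i\in O}I(U_i;Y\mid U_1,\dots,U_{i-1}).
$$

Each index lies in $L-j$ of the sets $O_s$. Hence $J_{\rm EIG}-J_j\le(1-j/L)\,I(U;Y)$. The result follows from $I(U;Y)\le\min\{J_{\rm EIG},L\log2\}$. ∎

The accumulators do not feed back into the dynamics, so their costates are constant in time. Gaussian expectations are evaluated only in the terminal cost.

## 4 Lower Bounds for Arbitrary Surrogates

This section shows that Proposition 1 is optimal up to logarithms, and then studies the dependence on the parameter dimension.

### 4.1 Static models

We call a model *static* if it has no control and $x(t)=\theta$ on $[0,T]$. It arises from a preparation phase $\dot x=\theta$ of unit length, followed by $\dot x=0$. We take scalar sensors with $R_d=1$, indexed by a finite set $\mathcal D$.

For the lower bounds we use only designs in which $w(t)$ is a probability vector on $\mathcal D$. All of them spend the same budget $T$. Write $\langle w,\varphi\rangle=\sum_dw_d\varphi(d)$, and let $\rho$ be the uniform distribution on $\mathcal D$. Since $X$ is constant and $b_0$ can be absorbed, (3) becomes

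$$
\dot z=\sum_dw_d(t)\,b_d(t,z). \tag{5}
$$

For a labelling $\kappa$ of $\{1,\dots,N\}$ and a vector $a\in[-1,1]^N$, define the within-class variance

$$
v_\kappa(a)=\min_{\alpha}\frac1N\sum_{k=1}^N\bigl(a_k-\alpha_{\kappa(k)}\bigr)^2\in[0,1].
$$

For a sensor $d$, we write $v_\kappa(d)$ for the value at its output vector $(a_{d,k})_k$.

**Lemma 1 (Two information estimates).** *Consider a static model with outputs in $[-1,1]$ and a uniform prior on $N$ atoms.*

1. *If $D_{kl}\ge8\log N$ for all $k\ne l$, then $J_{\rm EIG}\ge\log(N/2)$.*
2. *If $\kappa$ takes at most $Q$ values, then $J_{\rm EIG}(w)\le\log Q+\frac12\int_0^T\langle w(t),v_\kappa\rangle\,\mathrm dt$.*

*Proof.* The first assertion follows from the Bhattacharyya bound of [5] and [6, Eq. (12)],

$$
J_{\rm EIG}\ge-\sum_kp_k\log\sum_lp_le^{-D_{kl}/8}.
$$

For the second, $I(\theta;Y)\le\log Q+I(\theta;Y\mid\kappa)$. Within each class, mutual information is at most the average divergence from the Gaussian law centered at the mean signal. Thus $I(\theta;Y\mid\kappa)\le\frac12\mathbb E\|g_\theta-\mathbb E[g_\theta\mid\kappa]\|^2$, which is the stated integral term. ∎

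### 4.2 Reduction to moment matching

At each instant, (5) sees only $m$ moments of $w(t)$. Feedback lets the surrogate change these moments over time. The next lemma shows that this does not help if a random family of alternatives can imitate one common reference.

**Lemma 2 (Common trajectory).** *Let $\omega$ range over a finite probability space, and fix functions $v_\omega:\mathcal D\to[0,1]$. Suppose that for every $\varphi:\mathcal D\to\mathbb R^m$ there are probability vectors $w$ and $(w^\omega)_\omega$ with*

$$
w\ge\rho/2,\qquad\langle w^\omega,\varphi\rangle=\langle w,\varphi\rangle\ \text{ for all }\omega,\qquad\mathbb E\langle w^\omega,v_\omega\rangle\le\eta. \tag{6}
$$

*Then, for every system (5) with $m$ states, there are an outcome $\omega$ and two designs $w,w'$ with the same trajectory $z$, such that $w(t)\ge\rho/2$ almost everywhere and*

$$
\int_0^T\langle w'(t),v_\omega\rangle\,\mathrm dt\le\eta T .
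$$

*Proof.* Divide $[0,T]$ into $M$ equal intervals, and construct $z_M$ interval by interval. At a left endpoint $t_i$, apply (6) to $\varphi(d)=b_d(t_i,z_M(t_i))$. Hold the resulting vectors $w_M$ and $w_M^\omega$ constant on the interval, and let $z_M$ follow (5) under $w_M$.

The trajectories lie in a compact set and are uniformly Lipschitz. Along a subsequence, $z_M\to z$ uniformly, while $w_M\to w$ and $w_M^\omega\to w^\omega$ weakly-$*$ in $L^\infty$ for every $\omega$. By uniform continuity of $b_d$,

$$
\sum_d\bigl(w_{M,d}(t)-w^\omega_{M,d}(t)\bigr)\,b_d(t,z_M(t))\longrightarrow0
$$

uniformly in $t$. Also $b_d(t,z_M(t))\to b_d(t,z(t))$ uniformly.

Passing to the limit in the integral form of (5), we see that $z$ solves it under $w$ and under every $w^\omega$. By uniqueness, it is the trajectory of all these designs. The inequalities in (6) are linear and survive the limit. Finally, choose an $\omega$ whose integrated cost is at most the average, and set $w'=w^\omega$. ∎

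Approximate matching is not enough in (6), since the auxiliary system could amplify small differences. We make it exact by reserving a small share of the budget for a D-optimal design.

**Lemma 3 (Exact correction).** *Let $\varphi:\mathcal D\to\mathbb R^m$ and $0<\delta\le\frac12$. There are $r\le m+1$, a map $\psi:\mathcal D\to\mathbb R^r$ with $|\psi|^2\le r$, and a probability vector $w\ge\rho/2$ with the following property. For every probability vector $\xi$ satisfying*

$$
|\langle\xi-\rho,\psi\rangle|\le\delta/\sqrt r, \tag{7}
$$

*there is a probability vector $\nu'$ such that $w'=(1-\delta)\xi+\delta\nu'$ satisfies $\langle w',\varphi\rangle=\langle w,\varphi\rangle$.*

*Proof.* Let $\mathcal S$ be the span of the constant function and the coordinates of $\varphi$, and let $r=\dim\mathcal S$. The Kiefer–Wolfowitz theorem [13] gives a probability vector $\nu$ and a basis $\psi_1,\dots,\psi_r$ of $\mathcal S$, orthonormal in $L^2(\nu)$, such that $|\psi(d)|^2\le r$ for all $d$.

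Put $w=(1-\delta)\rho+\delta\nu$ and $e=\langle\rho-\xi,\psi\rangle$, and define

$$
\nu'_d=\Bigl(1+\frac{1-\delta}{\delta}\,\psi(d)\cdot e\Bigr)\nu_d .
$$

By (7), $\nu'\ge0$. Orthonormality gives

$$
\langle w',\psi\rangle=(1-\delta)\langle\xi,\psi\rangle+\delta\langle\nu,\psi\rangle+(1-\delta)e=\langle w,\psi\rangle.
$$

Thus $w'$ and $w$ agree on $\mathcal S$. In particular they have the same mass, so $\nu'$ has mass one. ∎

### 4.3 The optimal trade-off

We now take one sensor for every sign pattern. Lemma 4 in the appendix shows that, when $m$ is somewhat smaller than $Nq$, any $m$ moments can be nearly matched by patterns that are almost constant on $2q$ random classes.

**Proposition 2 (Hidden clustering).** *Let $N\ge3$ and $\mathcal D=\{-1,1\}^N$, and suppose that*

$$
q:=\bigl\lceil 2^{32}\,m\,(\log N)^6/N\bigr\rceil\le N. \tag{8}
$$

*For every system (5) with $m$ states, there are a labelling $\kappa$ with at most $2q$ values and two designs $w,w'$ with the same trajectory, such that*

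$$
w(t)\ge\rho/2,\qquad\int_0^T\langle w'(t),v_\kappa\rangle\,\mathrm dt\le\frac{11\,T}{64\log N}.
$$

*Proof.* Set $\delta=1/(64\log N)$. Let $\kappa_\omega$ be the random labelling of Lemma 4, whose law depends only on $N$ and $q$. Given $\varphi$, take $r,\psi,w$ from Lemma 3. By (8),

$$
r(1+\log N)\le4m\log N\le\delta^5qN .
$$

In particular $r\le N^2$. Lemma 4 provides probability vectors $\xi^\omega$ with

$$
\mathbb E\langle\xi^\omega,v_{\kappa_\omega}\rangle\le10\delta,\qquad|\langle\xi^\omega-\rho,\psi\rangle|\le\sqrt r\,N^{-7}.
$$

Since $rN^{-7}\le N^{-5}\le\delta$, condition (7) holds for every $\omega$. Lemma 3 then gives vectors $w^\omega$ satisfying (6) with $\eta=11\delta$. Lemma 2 concludes the proof. ∎

Let $m_\times(N,C)$ be the least $m$ such that every model of Section 2.1, with every prior on $N$ atoms, admits a surrogate with $m$ states and factor $C$. Define $m_+(N,\Delta)$ in the same way for error $\Delta$.

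**Theorem 1 (Optimal number of states).** *Let $N\ge16$, $1\le C\le\frac14\log_2N$ and $0\le\Delta\le\log(N/16)$. Then*

$$
\frac{2^{-36}}{(\log N)^6}\le\frac{m_\times(N,C)}{N^{1+1/C}}\le16\lceil\log_2N\rceil,
\qquad
\frac{2^{-36}}{(\log N)^6}\le\frac{m_+(N,\Delta)}{N^2e^{-\Delta}}\le16\lceil\log_2N\rceil .
$$

*Both lower bounds hold for the static model with uniform prior, horizon $T=8\log N$, and one sensor for each output vector in $\{-1,1\}^N$.*

*Proof.* *1. Upper bounds.* Apply Proposition 1, recalling that $2^L\le2N$. The choice $j=\lceil L/C\rceil$ gives factor $C$ and $2^j\le4N^{1/C}$. The choice $j=L-\lfloor\Delta/\log2\rfloor$ gives error $\Delta$ and $2^j\le4Ne^{-\Delta}$.

*2. Lower bounds.* Consider a surrogate with $m$ states, and define $q$ as in (8). If $q>N$, then $m>2^{-32}N^2/(\log N)^6$ and both bounds hold. Otherwise take the designs of Proposition 2, for which $J(w)=J(w')$.

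Any two atoms have opposite outputs for half of the sensors. Hence $w\ge\rho/2$ implies $D_{kl}\ge T$. Lemma 1 gives

$$
J_{\rm EIG}(w)\ge\log(N/2),\qquad J_{\rm EIG}(w')\le\log(2q)+\tfrac{11}{16}\le\log(4q). \tag{9}
$$

A factor $C$ therefore forces $4q\ge N^{1/C}/2$, and an error $\Delta$ forces $4q\ge Ne^{-\Delta}/2$. Both $N^{1/C}$ and $Ne^{-\Delta}$ are at least $16$. The conclusions follow from $4q\le4+2^{34}m(\log N)^6/N$. ∎

By (9), a surrogate with $N(\log N)^{O(1)}$ states has a factor of order at least $\log N/\log\log N$ on this model. This limits its ability to select designs as well: it assigns the same value to two designs whose information gains differ by that factor.

### 4.4 Dependence on the parameter dimension

One may hope to replace the particles by a small variational or transport-based representation. The next theorem rules out a uniform guarantee for any such representation that evolves according to (3), even when each sensor is described by only $n$ bits.

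**Theorem 2 (Exponential growth).** *Consider the static model with $\theta$ uniform on $\{0,1\}^n$, horizon $T=8n\log2$, and sensors $h_s(x)=\cos(\pi\,s\cdot x)$ for $s\in\{0,1\}^n$. For $C\ge1$, the least number $m$ of states of a surrogate with factor $C$ satisfies*

$$
\frac{2^{(n-1)/(2C)}}{64\,n^{3/2}}-1\le m\le n\,2^{\lceil n/C\rceil}.
$$

*Proof.* We identify $\{0,1\}^n$ with $\mathbb F_2^n$, so the outputs are $(-1)^{s\cdot\theta}$.

*1. Upper bound.* Use (4) with $U=\theta$ and $j=\lceil n/C\rceil$. The distance $D_{\theta\theta'}$ depends only on $\theta+\theta'$. In (4), this vector is supported on one of $n$ windows of length $j$. Hence $n2^j$ accumulators suffice.

*2. Lower bound.* Set $\delta=1/(8n)$, and let $q=2^\ell$ be the smallest power of two with $q\ge(m+1)^2/\delta^3$. Let $\omega=(s_0,\dots,s_\ell)$ consist of independent uniform vectors in $\mathbb F_2^n$. Let $\xi^\omega$ be the empirical distribution of the $q$ sensors

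$$
s_0+\sum_{i=1}^\ell t_is_i,\qquad t\in\mathbb F_2^\ell .
$$

The labelling $\kappa_\omega(\theta)=(s_i\cdot\theta)_{0\le i\le\ell}$ takes at most $2q$ values. It determines the outputs of these sensors, so $\langle\xi^\omega,v_{\kappa_\omega}\rangle=0$.

Given $\varphi$, take $r,\psi,w$ from Lemma 3. The $q$ sensors are uniform and pairwise independent, so

$$
\mathbb E|\langle\xi^\omega-\rho,\psi\rangle|^2\le r/q.
$$

Condition (7) thus fails with probability at most $r^2/(q\delta^2)\le\delta$. When it holds, let $w^\omega$ be the corrected vector of Lemma 3. Otherwise set $w^\omega=w$. This proves (6) with $\eta=2\delta$.

Again, two distinct atoms have opposite outputs for half of the sensors. Lemmas 1 and 2 give designs with $J(w)=J(w')$ and

$$
J_{\rm EIG}(w)\ge(n-1)\log2,\qquad J_{\rm EIG}(w')\le\log(2q)+T\delta=\log(4q).
$$

A factor $C$ forces $2^{(n-1)/C}\le4q\le2^{12}n^3(m+1)^2$. ∎

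For linear–Gaussian models, the $n(n+1)/2$ entries of the Fisher matrix give the EIG exactly. Accepting a fixed factor saves at most a power of $\log n$ in the worst case.

**Theorem 3 (Incompressibility of the Fisher matrix).** *Consider the static model with $\theta\sim\mathcal N(0,I_n)$, horizon $T=1$, and sensors $h_a(x)=a\cdot x$ for $a\in\{-1,1\}^n$. There is an absolute constant $c_0>0$ such that, for all sufficiently large $n$, no surrogate with at most $n^2/(\log n)^8$ states has a factor below $c_0\log n$.*

*Proof.* Here $J_{\rm EIG}=\frac12\log\det(I+F)$, with $F=\int_0^1\sum_aw_a\,aa^\top\mathrm dt$. Proposition 2 concerns only the system (5), so we may apply it with $N=n$. We have $q=O(n/(\log n)^2)$, and (8) holds for large $n$.

The first design has $F\succeq I/2$, and therefore $J_{\rm EIG}(w)\ge\frac n2\log\frac32$.

Let $F'$ be the matrix of the second design. Let $P$ project orthogonally onto the vectors that are constant on the classes of $\kappa$. Then $\operatorname{rank}P\le2q$, $\operatorname{tr}F'=n$, and $v_\kappa(a)=|(I-P)a|^2/n$. Fischer's determinant inequality, for the blocks defined by $P$ and $I-P$, gives

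$$
\log\det(I+F')\le2q\log(1+n)+\operatorname{tr}\bigl((I-P)F'\bigr)=O(n/\log n).
$$

The two designs have the same surrogate value, which proves the claim. ∎

## 5 Scope of the lower bounds

**Binary schedules.** If $\Phi$ is continuous, the lower bounds remain valid when the guarantee is required only for piecewise constant schedules with one active sensor at a time.

To see this, divide each interval of a fine grid among the sensors in proportion to their average weights. In a static model this preserves the totals $W_d=\int_0^Tw_d\,\mathrm dt$, and hence the EIG. The schedules converge weakly-$*$ to $w$ as the grid is refined. Their trajectories converge uniformly, as in Lemma 2, so the guarantee extends to $w$.

It follows that a nonlinear dependence on fractional weights, such as the Bernoulli relaxation in [1], does not avoid the bounds. Arbitrarily fine grids are essential, however. On a fixed grid there are finitely many binary schedules, and one real state can encode them all.

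**A single sensor.** Suppose that a surrogate is a fixed recipe $\dot z=b(t,z,a(t))$ that reads only the predicted outputs $a(t)\in[-1,1]^N$. Assume that $\Phi$ is continuous and that the regularity conditions of Section 2.2 hold for all such paths.

A binary schedule in Theorem 1 is a piecewise constant path $a(t)$. Changing it on a set of small measure makes it smooth, with $a(0)=0$. This changes $J$ and $J_{\rm EIG}$ arbitrarily little. The smooth path is the output of the scalar model with $\dot x=\dot a_k(t)$ under $\theta_k$, observed through $h(x)=x$ with $w\equiv1$. The lower bounds of Theorem 1 therefore apply to any such recipe that is valid for all models with one state and one sensor.

**Small sensor banks.** If the surrogate is tailored to a static model, the nearly quadratic lower bound does need a large bank.

**Proposition 3 (Compression for small banks).** *Consider a static model with any prior on $N$ atoms and $n_{\exp}$ sensors with outputs in $[-1,1]$. Restrict the designs by $\sum_dW_d\le T$. For every $m\ge1$, there is a surrogate with $m$ states and error at most*

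$$
c_1T\sqrt{N\log(2n_{\exp})/m},
$$

*where $c_1$ is an absolute constant.*

*Proof.* Put $\tilde a_d=(\sqrt{p_k}\,a_{d,k})_k$, so that $|\tilde a_d|\le1$. The I-MMSE formula [18] gives

$$
\frac{\partial J_{\rm EIG}}{\partial W_d}=\tfrac12\,\mathbb E\operatorname{Var}(a_{d,\theta}\mid Y)=\tfrac12\,\tilde a_d^\top S\,\tilde a_d ,
$$

where the matrix $0\preceq S\preceq I_N$ depends on $W$ but not on $d$. Integrating along a segment,

$$
|J_{\rm EIG}(W)-J_{\rm EIG}(W')|\le\frac{\sqrt N}2\Bigl\|\sum_d(W_d-W'_d)\,\tilde a_d\tilde a_d^\top\Bigr\|_F .
$$

The Carl–Pajor theorem [19] applies to any $n_{\exp}$ vectors $A_d$ in the unit ball of a Hilbert space. It gives a linear map $\Lambda:\mathbb R^{n_{\exp}}\to\mathbb R^m$ such that

$$
\Bigl\|\sum_dy_dA_d\Bigr\|\le c_1\sqrt{\log(2n_{\exp})/m}\;\|y\|_1\qquad\text{for all }y\in\ker\Lambda .
$$

Take $A_d=\tilde a_d\tilde a_d^\top$ and $\dot z=\Lambda w$, with $z(0)=0$. Let $\Phi(z)$ be the smallest EIG among admissible $W$ with $\Lambda W=z$. The claim follows from $\|W-W'\|_1\le2T$. ∎

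## 6 Conclusion

For Gaussian noise and continuous-time sampling, approximating the EIG of an $N$-atom prior within a factor $C\le\frac14\log_2N$ takes $N^{1+1/C}$ auxiliary states in the worst case, up to logarithms. Plain accumulators attain this rate, so nonlinear feedback can save only logarithmic factors. Uniform guarantees with substantially fewer states must use structure in the model or restrict the designs.

The constants in the lower bounds are large, and the results describe growth rates rather than thresholds for small examples. The exact logarithmic factors in Theorem 1 remain open, as does the factor two between the exponents in Theorem 2. It would also be useful to quantify the trade-off when both the switching frequency and the conditioning of the surrogate are bounded.

## Appendix A: Technical Lemma

We use Pinelis's inequality [20, Theorem 3.5]. Let $(M_k)$ be a martingale in a Hilbert space, started at zero, with increments bounded in norm by constants $\ell_k$. Then

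$$
\mathbb P\bigl(\max_k|M_k|\ge s\bigr)\le2\exp\Bigl(-\frac{s^2}{2\sum_k\ell_k^2}\Bigr). \tag{10}
$$

Let $\omega=(i_j,c_j,\sigma_j)_{j=1}^N$ consist of a uniform permutation $(i_j)$ of $\{1,\dots,N\}$, uniform colors $c_j\in\{1,\dots,q\}$, and uniform signs $\sigma_j$, all independent. Define $\kappa_\omega(i_j)=(c_j,\sigma_j)$. We write $\mathbb E$ for the average over $\omega$, and $E_\xi$ for integration against a measure $\xi$.

**Lemma 4 (Reweighting with nearly fixed moments).** *Let $\rho$ be uniform on $\{-1,1\}^N$, and let $\psi:\{-1,1\}^N\to\mathbb R^r$. Suppose that $0<\delta\le\frac14$ and*

$$
r(1+\log N)\le\delta^5qN .
$$

*Then there are probability vectors $\xi^\omega$ such that $\mathbb E\langle\xi^\omega,v_{\kappa_\omega}\rangle\le10\delta$ and, for every $\omega$,*

$$
|\langle\xi^\omega-\rho,\psi\rangle|\le Ne^{-1/(8\delta)}\max|\psi| .
$$

*Proof.* We adjoin auxiliary signs $\beta\in\{-1,1\}^q$ and construct strictly positive probability measures $\xi_0,\dots,\xi_N$ on the pairs $(a,\beta)$. The measure $\xi_0$ is uniform. Each $\xi_j$ depends only on the first $j$ triples of $\omega$ and has uniform $\beta$-marginal. Step $j$ aims to make $a_{i_j}$ agree with $\sigma_j\beta_{c_j}$. We take $\xi^\omega$ to be the $a$-marginal of $\xi_N$.

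*1. Construction of one step.* Write $\xi=\xi_{j-1}$ and $(i,c,\sigma)=(i_j,c_j,\sigma_j)$. Let $\mathcal F_k$ be generated by $\beta,a_1,\dots,a_k$, and set

$$
\mu_k=E_\xi[a_k\mid\mathcal F_{k-1}],\qquad\zeta_k=\frac{a_k-\mu_k}{1+|\mu_k|}.
$$

Then

$$
|\zeta_k|\le1,\qquad E_\xi[\zeta_k\mid\mathcal F_{k-1}]=0,\qquad E_\xi[a_k\zeta_k\mid\mathcal F_{k-1}]=1-|\mu_k|. \tag{11}
$$

Consider the linear map

$$
A\in\mathbb R^{N\times q}\longmapsto E_\xi\Bigl[\psi(a)\sum_k(A\beta)_k\,\zeta_k\Bigr]\in\mathbb R^r .
$$

Let $\Pi$ be the projection onto the orthogonal complement of its kernel, for the Frobenius inner product. It has rank at most $r$ and depends only on the earlier triples. Let $e_{ic}$ be the matrix unit, and put

$$
A=\Pi e_{ic},\qquad y=A\beta,\qquad S_k=\sum_{l\le k}y_l\zeta_l .
$$

Since $e_{ic}-A$ lies in the kernel,

$$
E_\xi\bigl[\psi(a)\,(\beta_c\zeta_i-S_N)\bigr]=0. \tag{12}
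$$

If $\|A\|_F>\delta^2$, we *skip* the step and set $\tau=0$. Otherwise we truncate the martingale $S$. Starting from $\bar S_0=0$, define

$$
\bar y_k=y_k\,\mathbf 1\{|\bar S_{k-1}|+|y_k|\le\delta\},\qquad\bar S_k=\bar S_{k-1}+\bar y_k\zeta_k,
$$

and set

$$
\tau=(1-2\delta)\,(\beta_c\zeta_i-\bar S_N).
$$

The coefficient $\bar y_k$ is $\mathcal F_{k-1}$-measurable, and $|\bar S_k|\le\delta$. In both cases, therefore, $|\tau|\le1-\delta$ and $E_\xi[\tau\mid\beta]=0$. Hence

$$
\xi_j=(1+\sigma\tau)\,\xi_{j-1}
$$

is a strictly positive probability measure with uniform $\beta$-marginal. The function $\tau$ does not depend on $\sigma$, so $(\xi_j)$ is a martingale with respect to the triples of $\omega$.

*2. Change of the moments.* Consider a step that is not skipped, and put $s^2=\delta^3/2$. Apply (10) first to the vector $y=A\beta$, and then to $S$ conditionally on $\beta$. This gives

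$$
\xi(|y|>s)\le2e^{-1/(4\delta)},\qquad\xi\bigl(|y|\le s,\ \max_k|S_k|>\delta/2\bigr)\le2e^{-1/(4\delta)} .
$$

Outside these two events no truncation occurs, because $s\le\delta/2$. By orthogonality of martingale increments,

$$
E_\xi(S_N-\bar S_N)^2\le E_\xi|y|^2=\|A\|_F^2\le\delta^4 .
$$

The Cauchy–Schwarz inequality gives

$$
E_\xi|S_N-\bar S_N|\le2\delta^2e^{-1/(8\delta)}\le e^{-1/(8\delta)}.
$$

By (12), the step changes the mean of $\psi$ by $\sigma(1-2\delta)E_\xi[\psi\,(S_N-\bar S_N)]$. Summing over the $N$ steps proves the moment bound.

*3. Few steps are skipped.* Before step $j$ there are $n_j=N-j+1$ unlabelled indices. Given the past, $(i,c)$ is uniform over $n_jq$ pairs. Since $\sum_{i,c}\|\Pi e_{ic}\|_F^2\le r$, Markov's inequality bounds the probability of skipping by $r/(\delta^4qn_j)$. Thus

$$
\frac1N\sum_j\mathbb P(\text{step }j\text{ is skipped})\le\frac{r(1+\log N)}{\delta^4qN}\le\delta. \tag{13}
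$$

*4. Unlabelled coordinates remain almost unbiased.* Consider a step that is not skipped, and let $\tau_k=E_\xi[\tau\mid\mathcal F_k]$. For $k\ne i$, we have $\tau_k-\tau_{k-1}=-(1-2\delta)\bar y_k\zeta_k$. By Bayes' formula and (11), the conditional mean of $a_k$ given $\mathcal F_{k-1}$ under $\xi_j$ is

$$
\mu_k'=\mu_k+\frac{\sigma\gamma_k}{1+\sigma\tau_{k-1}},\qquad\gamma_k=-(1-2\delta)\,\bar y_k\,(1-|\mu_k|).
$$

On $\mathcal F_{k-1}$, the density of $\xi_j$ with respect to $\xi$ is $1+\sigma\tau_{k-1}$. Expanding the square and averaging over $\sigma$, we obtain

$$
\frac12\sum_{\sigma=\pm1}E_{\xi_j}[(\mu_k')^2]=E_\xi[\mu_k^2]+E_\xi\Bigl[\frac{\gamma_k^2}{1-\tau_{k-1}^2}\Bigr]\le E_\xi[\mu_k^2]+\frac{E_\xi[y_k^2]}{\delta}.
$$

Hence the expected sum of $E_\xi[\mu_k^2]$ over the unlabelled indices increases by at most $\delta^3$ per step. This also holds for skipped steps. The sum starts at zero, so its expectation never exceeds $N\delta^3$.

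The index $i_j$ is uniform among the $n_j$ unlabelled indices. By Cauchy–Schwarz,

$$
\frac1N\sum_j\mathbb E\,E_{\xi_{j-1}}|\mu_{i_j}|\le\frac1N\sum_j\sqrt{\frac{N\delta^3}{n_j}}\le2\delta^{3/2}\le\delta. \tag{14}
$$

*5. Agreement with the labels.* Since $(\xi_j)$ is a martingale and $\sigma_j$ is uniform,

$$
\mathbb E\,E_{\xi_N}[\sigma_j\beta_{c_j}a_{i_j}]=\mathbb E\,E_{\xi_j}[\sigma_j\beta_{c_j}a_{i_j}]=\mathbb E\,E_{\xi_{j-1}}[\tau\,\beta_{c_j}a_{i_j}].
$$

The last inner expectation is zero at a skipped step. At any other step, (11) and $|\bar S_N|\le\delta$ bound it below by

$$
(1-2\delta)\bigl(1-E_\xi|\mu_i|-\delta\bigr)\ge1-E_\xi|\mu_i|-3\delta .
$$

By (13) and (14), the average of these correlations over $j$ is at least $1-5\delta$. Finally, for every $(a,\beta)$,

$$
v_{\kappa_\omega}(a)\le\frac1N\sum_j(a_{i_j}-\sigma_j\beta_{c_j})^2=2-\frac2N\sum_j\sigma_j\beta_{c_j}a_{i_j}.
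$$

Taking expectations gives $\mathbb E\langle\xi^\omega,v_{\kappa_\omega}\rangle\le10\delta$. ∎
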